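# SECOND ORDER MINIMAX ESTIMATION OF LOCATION IN THE SYMMETRICALLY CONTAMINATED NORMAL MODEL, WITH SCALE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A normal distribution with unknown center and scale is contaminated, in a known proportion $0<\varepsilon<1$, by an arbitrary distribution symmetric about the same center. The loss is squared error in units of the normal scale, truncated at 1. We prove that $n$ times the minimax risk over all estimators is $1/I+(p+\kappa)/(nI^2)+o(1/n)$. Here $1/I$ is Huber's minimax variance, $p=1-I$, and $\kappa>0$ is given by an explicit integral. With known scale the same formula holds with $\kappa$ replaced by 0. An equivariant modification of the first order minimax trimmed mean attains the bound. The trimmed mean itself falls short, by less than one third of an observation. Huber's estimator also falls short when it is studentized by any equivariant scale estimate which, at the least favorable distribution, is consistent and asymptotically linear with an even influence curve.

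**1. Introduction.** The minimax theory of robust estimation began with Huber (1964). One observes $X_i=\theta+\sigma Y_i$, where the $Y_i$ are i.i.d. with distribution function (d.f.) $(1-\varepsilon)\Phi+\varepsilon H$, the proportion $\varepsilon$ is known, and $H$ is any d.f. symmetric about 0. Huber found the member $F_0$ of this family with least Fisher information $I$. For known $\sigma$ he gave an M-estimator whose asymptotic variance never exceeds $\sigma^2/I$. Jaeckel (1971) showed that a suitably trimmed mean has the same property. Since trimming requires no knowledge of $\sigma$, first order theory attaches no cost to an unknown scale. For M-estimators with estimated scale see Li and Zamar (1991).

Boos (1977) proposed to separate first order equivalent estimators through the expansion

$$T_n-\theta=n^{-1}\sum_i IC(X_i)+n^{-2}\sum_i\sum_jQ(X_i,X_j)+o_p(n^{-1}),\tag{1.1}$$

where $IC$ is the influence curve, preferring the estimator with smaller $2EQ^2$. His tables favor Huber's estimator over the trimmed mean when the scale is known, and are mixed when it is estimated. He closed by asking what a better scale estimate would achieve. Expansions of this kind have since been developed extensively (Jurečková and Sen (1996)). But $2EQ^2$ is not a risk, it refers to one distribution at a time, and it only compares estimators already proposed.

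Here we determine the best that any estimator can do, uniformly over $H$. For squared error in units of $\sigma$, truncated at 1, $n$ times the minimax risk is

$$\frac1I+\frac{p+\kappa}{nI^2}+o(n^{-1}),\tag{1.2}$$

with $p=1-I$ and $\kappa$ as in (2.3). The term $\kappa$ is exactly the price of the unknown scale. To pay no more, one must let the tails of the sample influence the scale estimate, even though the tails may be contaminated. The resulting bias is offset by adapting the score function to those same tails, by an amount of order $n^{-1/2}$. A studentized Huber estimator has no such offset.

Second order efficiency in parametric models is classical (Rao (1961), Efron (1975)). In robust estimation, Huber (1968) obtained a finite sample minimax result for over- and undershoot probabilities with known scale. Ruckdeschel (2010a,b) expanded and optimized the maximum mean squared error of M-estimators on neighborhoods of radius $O(n^{-1/2})$, also with known scale. Closest to our lower bound in spirit is the work of Dalalyan, Golubev and Tsybakov (2006). For a shifted signal in white noise they related the second order risk to the risk of estimating the signal's derivative. We know of no earlier determination of the $1/n$ term over all estimators in Huber's fixed neighborhood.

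Section 2 states the main theorem, and Section 3 solves the Gaussian problem behind $\kappa$. Section 4 proves the lower bound. Section 5 finds the maximum risk of the trimmed mean, and Section 6 modifies that estimator to prove the upper bound. Section 7 returns to Boos's comparison.

**2. The minimax risk.** Fix $\varepsilon\in(0,1)$. Let $\mathcal F$ be the set of all $F=(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric about 0. No moment or continuity condition is placed on $H$.

DEFINITION. The *maximum risk* of an estimator $T$ based on $X_1,\dots,X_n$ is

$$\overline{\mathcal R}_n(T)=\sup_{\theta\in\mathbb R,\ \sigma>0,\ F\in\mathcal F}\ nE\min\{(T-\theta)^2/\sigma^2,\,1\}.$$

Its infimum over all $T$ is $\mathcal M_n$. The corresponding infimum when $\sigma=1$ is known is $\mathcal M_n^0$. The risk at $(\theta,\sigma)=(0,1)$ and $F$ is written $\mathcal R_n(T,F)$.

Some truncation is necessary, because with probability $\varepsilon^n$ the whole sample comes from $H$.

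Let $k>0$ solve $2\varphi(k)/k-2\Phi(-k)=\varepsilon/(1-\varepsilon)$, where $\varphi=\Phi'$. The density $f_0$ of $F_0$ equals $(1-\varepsilon)\varphi(x)$ for $|x|<k$ and $(1-\varepsilon)\varphi(k)e^{-k(|x|-k)}$ on the set $|x|\ge k$, which we call the *tail*. Its score is $\psi(x)=\max(-k,\min(k,x))$, and we take $\psi'=1\{|x|<k\}$. Put

$$p=2\alpha=F_0(\text{tail}),\qquad I=1-p,\qquad V=I-k^2p,\qquad K=I+V,\qquad a=k^2pV/I.\tag{2.1}$$

Write $E_0$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and norm of $L_2(F_0)$. Since $f_0(k)=kp/2$, integration by parts gives $\|\psi\|^2=I$, $\int_{-k}^kx^2dF_0=V$ and $\int_{-k}^kx^4dF_0=3V-k^4p$. Using the principal square root, define

$$r(z)=\sqrt{\tfrac14+z/k^2}-\tfrac12,\qquad \rho(z)=\frac1{Kz+pk^2r(z)},\tag{2.2}$$

$$\kappa=\frac aK-\frac2\pi\int_0^\infty\log\{1+a\operatorname{Re}\rho(i\omega)\}\,d\omega.\tag{2.3}$$

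THEOREM 1. *For every $\varepsilon\in(0,1)$, as $n\to\infty$,*

$$\mathcal M_n=\frac1I+\frac{p+\kappa}{nI^2}+o(n^{-1}),\qquad \mathcal M_n^0=\frac1I+\frac{p}{nI^2}+o(n^{-1}).\tag{2.4}$$

*The first expansion is attained by a sequence of location and scale equivariant estimators. Moreover,*

$$a/(K+p)<\kappa<a/K.\tag{2.5}$$

The proof occupies Sections 3–6. It uses the functions

$$\Lambda=x\psi-1,\quad \chi=\psi^2-\psi',\quad w=\Lambda-\chi,\quad g_*=x\psi'-\frac VI\psi,\quad \gamma_*=\frac{I-\psi'}{k^2p}.$$

Here $\Lambda$ is the scale score of $F_0$. The moments above give

$$\|\chi\|^2=\langle\chi,\Lambda\rangle=K,\quad \|g_*\|^2=a,\quad \langle g_*,\psi\rangle=0,\quad \langle\gamma_*,\Lambda\rangle=1,\quad a\|\gamma_*\|^2=V/k^2.\tag{2.6}$$

For a sample from $F_0$ let $Z(g)=n^{-1/2}\sum(g(X_i)-E_0g)$. The letters $c$ and $C$ denote positive constants not depending on $n$ or $F$.

**3. A Gaussian problem.** Let $\mathcal T$ consist of the even, mean zero members of $L_2(F_0)$ which vanish off the tail. Let $\mathcal U\subset\mathcal T$ consist of the $C^\infty$ members with compact support in $\{|x|>k\}$. Conditionally on the tail, $y=k(|x|-k)$ is standard exponential under $F_0$, and $w=y-1$ there. Thus $w\in\mathcal T$. Also $\chi\perp\mathcal T$, since $\chi$ is constant on the tail.

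Put $\mathcal Sg=\psi g-g'$. On the tail this is computed with one-sided derivatives at $\pm k$. For $u\in\mathcal U$ we have $\langle u',g\rangle=\langle u,\mathcal Sg\rangle$. In particular $u'$ is orthogonal to $\psi$ and to $g_*$.

The lemmas below are motivated as follows. Perturb the scale by $\tau/\sqrt n$ and the density by a factor $1+u/\sqrt n$. The score of this perturbation is $h=\tau\Lambda+u$. Apart from a multiple of $\psi$, the location score changes by $-(\tau g_*+u')/\sqrt n$, while the standardized information rises by $\|u'\|^2/n$. This suggests estimating $\tau g_*+u'$ from a standard Gaussian observation with mean $h$, with $\|u'\|^2$ deducted from the squared error.

For a finite measure $\mu$ on $[0,\infty)$ define

$$\mathcal K(\mu)=a\mu[0,\infty)-\frac2\pi\int_0^\infty\log\Big\{1+a\int\frac{\lambda\,d\mu(\lambda)}{\lambda^2+\omega^2}\Big\}d\omega.$$

LEMMA 1. *Let $P\ge0$ be a symmetric operator and $e$ a vector in a finite dimensional Euclidean space. Suppose that $P_+=P+a\,e\otimes e$ is positive definite. Define the spectral measure $\mu$ by $\langle e,(P+z)^{-1}e\rangle=\int(\lambda+z)^{-1}d\mu(\lambda)$. Then there is a symmetric operator $M$ with*

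$$0\le M\le1,\qquad MP_+M=P,\qquad \operatorname{tr}\{(1-M)P_+(1-M)\}=\mathcal K(\mu).$$

This trace is the squared Bures–Wasserstein distance between $P_+$ and $P$, and $M$ is the usual transport matrix (see Bhatia, Jain and Lim (2019)).

PROOF. Let $M=P_+^{-1/2}(P_+^{1/2}PP_+^{1/2})^{1/2}P_+^{-1/2}$. Then $MP_+M=P$. Since $P_+^{1/2}PP_+^{1/2}\le P_+^2$ and the square root is operator monotone, $M\le1$. The operator $P_+^{1/2}PP_+^{1/2}$ has the same eigenvalues as $P^{1/2}P_+P^{1/2}$, so the trace equals

$$a\|e\|^2-2\operatorname{tr}\{(P^2+aP^{1/2}e\otimes P^{1/2}e)^{1/2}-P\}.$$

Now apply $\sqrt s-\sqrt t=\pi^{-1}\int_0^\infty\log\frac{s+\omega^2}{t+\omega^2}\,d\omega$ to the eigenvalues, and use the determinant formula for a rank one perturbation. □

LEMMA 2. *Let $\mu_N$ be measures on $[0,\infty)$ of mass at most $1/K$. Suppose that $\int(\lambda+z)^{-1}d\mu_N\to\rho(z)$ for every rational $z>0$. Then $\mu_N$ converges weakly to a measure $\mu_*$ with transform $\rho$, and $\mathcal K(\mu_N)\to\mathcal K(\mu_*)=\kappa$.*

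PROOF. Any vague limit has Stieltjes transform $\rho$, which determines it. Its mass is $\lim_{z\to\infty}z\rho(z)=1/K$, so the convergence is weak. Analytic continuation gives $\operatorname{Re}\rho(i\omega)=\int\lambda(\lambda^2+\omega^2)^{-1}d\mu_*$, whence $\mathcal K(\mu_*)=\kappa$.

The logarithm in $\mathcal K(\mu_N)$ converges pointwise and is at most $\log\{1+a/(2K\omega)\}$, which is locally integrable. Its integral over $\omega>\omega_0$ is at most $a\int\arctan(\lambda/\omega_0)\,d\mu_N$. By tightness this is uniformly small for large $\omega_0$. □

We next show where $\rho$ comes from. For $z>0$ write $r=r(z)$, so that $z=k^2r(1+r)$. Define on the tail

$$w_z=\frac{1-(1+r)e^{-ry}}r,\qquad u_z=w_z-w,\qquad u_z'=-kr\operatorname{sgn}(x)\,w_z,$$

and let these functions vanish elsewhere. Then $w_z,u_z\in\mathcal T$ and $u_z(\pm k)=0$. On the tail $\mathcal Su_z'=-zw_z+k^2r$. Also $\|w_z\|^2=p/(1+2r)$ and $\langle w,w_z\rangle=p/(1+r)$. Completing the square gives

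$$2\langle u,\mathcal Su_z'\rangle-\|u_z'\|^2+z\|\Lambda+u\|^2=\frac1{\rho(z)}+z\|u-u_z\|^2,\qquad u\in\mathcal T.\tag{3.1}$$

For $u\in\mathcal U$, add $\|u'-u_z'\|^2$ to both sides. The left side becomes $\|u'\|^2+z\|\Lambda+u\|^2$. Since $u_z(\pm k)=0$, the function $u_z$ is a limit of members of $\mathcal U$ in the norm $\|u\|+\|u'\|$: cut it off near $\pm k$ and $\pm\infty$, and correct the mean with a fixed bump function. Hence

$$\inf_{u\in\mathcal U}\{\|u'\|^2+z\|\Lambda+u\|^2\}=1/\rho(z).\tag{3.2}$$

The next two lemmas supply nearly least favorable priors and nearly optimal kernels. Both use the identity

$$\langle e,(P+z)^{-1}e\rangle^{-1}=\min\{\langle h,(P+z)h\rangle:\langle e,h\rangle=1\}.\tag{3.3}$$

LEMMA 3. *For each $\eta>0$ there are a finite dimensional subspace $\mathcal U_N\subset\mathcal U$ and a covariance operator $\Sigma$ on $\mathcal E=\mathbb R\Lambda+\mathcal U_N$ such that*

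$$\operatorname{tr}\{P_+\Sigma(1+\Sigma)^{-1}\}-\operatorname{tr}\{P\Sigma\}>\kappa-\eta.\tag{3.4}$$

*Here $\langle h,Ph\rangle=\|u'\|^2$ and $\langle h,P_+h\rangle=a\tau^2+\|u'\|^2$ for $h=\tau\Lambda+u$.*

PROOF. Let $\mathcal U_N$ increase to a subspace dense in $\mathcal U$ for the norm $\|u\|+\|u'\|$. Let $e$ be the projection of $\chi/K$ on $\mathcal E$. Then $\langle e,h\rangle=\tau$ and $\|e\|^2\le1/K$. By (3.2) and (3.3) the spectral measures $\mu_N$ satisfy the hypothesis of Lemma 2.

Fix $N$ with $\mathcal K(\mu_N)>\kappa-\eta$, and take $M$ from Lemma 1. Put $M_t=(1-t)M+t$ and $\Sigma=M_t^{-1}-1$. The left side of (3.4) is

$$\operatorname{tr}\{P_+[1-M_t-M(M_t^{-1}-1)M]\},$$

which tends to $\operatorname{tr}\{P_+(1-M)^2\}=\mathcal K(\mu_N)$ as $t\downarrow0$. □

In particular $\mu_*$ exists. Its atom at 0 is $\lim_{z\downarrow0}z\rho(z)=1/(K+p)$, which is less than its total mass. Applying $0<\log(1+x)<x$ in $\mathcal K(\mu_*)$ proves (2.5).

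Let $\mathcal C$ be the class of $C^\infty$ functions whose derivative is a Schwartz function. For a signed measure $\nu$ write $\nu(g)=\int g\,d\nu$.

LEMMA 4. *For each $\eta>0$ there are $c>0$, even functions $\phi_0,\dots,\phi_N\in\mathcal C$ and odd functions $g_0,\dots,g_N\in\mathcal C$ such that*

$$E_0\phi_j=\langle\phi_j,\Lambda\rangle=\langle g_j,\psi\rangle=0,\tag{3.5}$$

$$q:=\Big\|\sum_j\phi_j\otimes g_j-\gamma_*\otimes g_*\Big\|^2_{L_2(F_0\times F_0)}<\kappa+\eta,\tag{3.6}$$

*and, for every finite signed measure $\nu$ on the tail with total mass zero,*

$$\Big\|\sum_jb_jg_j\Big\|^2+2\sum_jb_j\,\nu(\mathcal Sg_j)\le-c|b|^2,\qquad b_j=\nu(\phi_j).\tag{3.7}$$

PROOF. We first ignore smoothness. Enumerate the positive rationals as $z_1,z_2,\dots$. Let $g_1,\dots,g_N$ be an orthonormal basis for the span of $u'_{z_1},\dots,u'_{z_N}$, and put $g_0=g_*/\sqrt a$. These $N+1$ functions are orthonormal and orthogonal to $\psi$.

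In the Hilbert space $\mathbb R\Lambda+\mathcal T$, put $e=\chi/K$ and $e_0=\sqrt a\,e$. For $j\ge1$ let $e_j$ represent the functional $\tau\Lambda+u\mapsto\langle u,\mathcal Sg_j\rangle$. For every $j\ge0$ the difference $e_j-\mathcal Sg_j$ is constant on the tail. Set $P=\sum_{j\ge1}e_j\otimes e_j$, so that $P_+=\sum_{j\ge0}e_j\otimes e_j$.

For $h=\Lambda+u$ and $i\le N$ we have $\langle h,Ph\rangle\ge2\langle u,\mathcal Su'_{z_i}\rangle-\|u'_{z_i}\|^2$. If $u\in\mathcal U$, Bessel's inequality gives $\langle h,Ph\rangle\le\|u'\|^2$. Thus (3.1)–(3.3) yield $\langle e,(P+z_i)^{-1}e\rangle=\rho(z_i)$ for $i\le N$. Apply Lemma 1 on $\mathcal E=\operatorname{span}(e_0,\dots,e_N)$ and define

$$\phi_0=\sqrt a\,\gamma_*-(1-M)e_0,\qquad \phi_j=-(1-M)e_j,\quad j\ge1.$$

Then $q=\sum_j\|(1-M)e_j\|^2=\mathcal K(\mu_N)$. By Lemma 2, (3.6) holds for large $N$.

The projection of $\Lambda$ on $\mathcal E$ is annihilated by $P$, and hence by $M$, since $MP_+M=P$. Therefore $\langle(1-M)e_j,\Lambda\rangle=\langle e_j,\Lambda\rangle=\sqrt a\,1\{j=0\}$. This gives (3.5).

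Given $\nu$, let $h\in\mathcal E$ represent its restriction to $\mathcal E$. Then $\nu(\gamma_*)=0=\langle h,e_0\rangle$, $\nu(\mathcal Sg_j)=\langle h,e_j\rangle$, and $b_j=\langle Mh-h,e_j\rangle$. Consequently

$$|b|^2+2\sum_jb_j\,\nu(\mathcal Sg_j)=\langle Mh,P_+Mh\rangle-\langle h,Ph\rangle=0.\tag{3.8}$$

On each half of the tail, all our functions are finite sums of constants and decaying exponentials. Alter them on $(-k,k)$ alone so that they belong to $\mathcal C$, keeping their parities and (3.5). The alterations can be arbitrarily small in $L_2(F_0)$, and they do not affect (3.8).

Choose $t<1$ near 1, make the Gram matrix of the $g_j$ have norm at most $(1+t)/(2t)$, and replace $\phi_j$ by $t\phi_j$. Then (3.6) persists, and (3.7) holds with $c=(1-t)/(2t)$. □

**4. The lower bound.** Fix $\eta>0$, the space $\mathcal E$ of Lemma 3, and a finitely supported prior $\pi$ on $\mathcal E$. For $h=\tau\Lambda+u$ let

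$$\sigma=e^{\tau/\sqrt n},\qquad f_u=f_0(1+u/\sqrt n).$$

Since $f_0>(1-\varepsilon)\varphi$ on $|x|>k$, the density $f_u$ belongs to the model for large $n$. Its score is $\psi_u=\psi-u'/(\sqrt n+u)$. Since $\langle\psi^2,u\rangle=\langle\psi,u'\rangle=0$, its information is

$$I_u=I+\|u'\|^2/n+o(n^{-1}).\tag{4.1}$$

Given any estimator, let $T$ be its projection on $[\bar X-\frac14,\bar X+\frac14]$, where $\bar X$ is the sample mean. On the event $|\bar X-\theta|\le\frac14$, the untruncated loss of $T$ is at most the truncated loss of the original estimator. The complementary event contributes an exponentially small amount. It therefore suffices to bound $nE\,\sigma^{-2}(T-\theta)^2$.

We use the integration by parts behind the van Trees inequality (Gill and Levit (1995)), with a random weight. Choose an even $C^\infty$ function $\zeta$, supported in $(-k,k)$, with

$$\langle\zeta,\Lambda\rangle=\langle\psi',\Lambda\rangle=V-I,\qquad \operatorname{Var}_0(\psi'-\zeta)<I\eta.$$

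For $x\in\mathbb R^n$ put $\bar\zeta=n^{-1}\sum\zeta(x_i)-E_0\zeta$, $\partial=\sum\partial/\partial x_i$, and

$$A=\frac{1-\bar\zeta/I}{nI_u},\qquad W_u=A\sum\psi_u(x_i)-\partial A.$$

Thus $W_u\prod f_u(x_i)=-\partial\{A\prod f_u(x_i)\}$. Two integrations by parts give

$$E_uW_u^2=E_u\Big\{A^2\sum\psi_u'(x_i)+(\partial A)^2\Big\}.$$

Since $\zeta'$ is odd, $E_u(\partial A)^2=O(n^{-3})$. Write $\sum\psi_u'(x_i)=nI_u(1+\bar\jmath)$. Both $\bar\zeta$ and $\bar\jmath$ are averages of bounded centered variables. Using (4.1) and $\operatorname{Var}_0\psi'=pI$, we obtain

$$\begin{aligned}nE_u(2A-W_u^2)&=I_u^{-1}\{1+2E_u\bar\zeta\bar\jmath/I-E_u\bar\zeta^2/I^2\}+O(n^{-2})\\&\ge\frac1I+\frac{p-\eta-\|u'\|^2}{nI^2}+o(n^{-1}).\end{aligned}\tag{4.2}$$

Let $\mathbf Y=(X_i-\theta)_{i\le n}$ and $W_h=\sigma W_u(\mathbf Y/\sigma)$. Give $h$ the prior $\pi$, and give $\theta$ an independent $N(0,\beta^2)$ prior. Integration by parts in $\theta$ shows that, given $h$,

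$$E(T-\theta)W_h=\sigma^2E\big[A(\mathbf Y/\sigma)\{1+(T-\theta)\theta/\beta^2\}\big]=\sigma^2E_uA+O(1/\beta).$$

Hence

$$E\sigma^{-2}(T-\theta)^2=\int E_u(2A-W_u^2)\,d\pi+E\sigma^{-2}(T-\theta-W_h)^2+O(1/\beta).\tag{4.3}$$

Since $T-\theta$ is a function of $(\theta,\mathbf Y)$, the middle term is at least $(1+o(1))E\operatorname{Var}(W_h\mid\mathbf Y)$. This bound does not involve $\beta$, and we let $\beta\to\infty$ with $n$ fixed.

Now let $\mathbf Y$ be a sample from $F_0$. The odd functions $\sqrt n\{\psi_u(x/\sigma)-\psi(x)\}$ converge in $L_2(F_0)$ to $-\tau x\psi'-u'$. Also

$$\bar\zeta(\mathbf Y/\sigma)-\bar\zeta(\mathbf Y)=-\tau(V-I)/\sqrt n+o_p(n^{-1/2}).$$

Therefore

$$\begin{aligned}n(W_h-W_0)&=I^{-1}Z\Big(\tau\psi-\tau x\psi'-u'+\tau\frac{V-I}I\psi\Big)+o_p(1)\\&=-I^{-1}Z(\tau g_*+u')+o_p(1).\end{aligned}\tag{4.4}$$

By quadratic mean differentiability, the likelihood ratios of $\mathbf Y$ satisfy $\log\ell_h=Z(h)-\frac12\|h\|^2+o_p(1)$. Moreover

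$$n^2E\operatorname{Var}(W_h\mid\mathbf Y)=E_0\,\frac{\iint\ell_h\ell_{h'}\,n^2(W_h-W_{h'})^2\,d\pi(h)\,d\pi(h')}{2\int\ell_h\,d\pi(h)}.$$

The functions $h$ are even, while those in (4.4) are odd. Their Gaussian limits are therefore independent. Also $\|\tau g_*+u'\|^2=\langle h,P_+h\rangle$. By Fatou's lemma for weak convergence, the lower limit of the last display is at least $I^{-2}B(\pi)$, where

$$B(\pi)=E\operatorname{tr}\{P_+\operatorname{Cov}(h\mid h+\xi)\}$$

and $\xi$ is standard normal on $\mathcal E$, independent of $h$. Combining this with (4.2) and (4.3),

$$\liminf nI^2(\mathcal M_n-1/I)\ge p-\eta+B(\pi)-\int\langle h,Ph\rangle\,d\pi.$$

Let $\pi$ tend to $N(0,\Sigma)$, weakly and with convergence of second moments. The limit experiment gives the same ratio formula for $B(\pi)$, with $\ell_h=\exp(\langle\xi,h\rangle-\frac12\|h\|^2)$. For fixed $\xi$, any polynomial in $h$ times $\ell_h$ is bounded and continuous. Fatou's lemma thus gives $\liminf B(\pi)\ge\operatorname{tr}\{P_+\Sigma(1+\Sigma)^{-1}\}$.

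By (3.4), $\liminf nI^2(\mathcal M_n-1/I)\ge p+\kappa-2\eta$. This proves the lower bound for $\mathcal M_n$. Taking $\pi$ degenerate at $h=0$ proves it for $\mathcal M_n^0$.

**5. Trimmed means.** Let $l=\lfloor n\alpha\rfloor$ and $\bar X_\alpha=(n-2l)^{-1}\sum_{i=l+1}^{n-l}X_{(i)}$. By equivariance we take $\theta=0$ and $\sigma=1$ from now on.

Write $X_i=F^{-1}(U_i)$ and $X_i^0=F_0^{-1}(U_i)$, with $U_i$ i.i.d. uniform. In Sections 5 and 6, $Z$ is computed from the $X_i^0$. Let $F_n$ and $G_n$ be the empirical d.f.'s of the $X_i$ and the $U_i$. Put

$$L_n=\frac{Z(\psi)}{I\sqrt n},\qquad \delta=\delta(F)=k-F^{-1}(1-\alpha),\qquad \Omega_n=\Big\{\sup_v|G_n(v)-v|\le\tfrac12n^{-2/5}\Big\}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\Omega_n^c)\le C\exp(-n^{1/5}/2)$. This event can be ignored in all the risks and moments below.

LEMMA 5. *For large $n$ and all $F\in\mathcal F$ we have $\delta\ge0$ and, on $\Omega_n$,*

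$$\bar X_\alpha=L_n+R_n-D_n=O(n^{-2/5}).$$

*Here $R_n$ and $D_n$ are uniformly bounded, $R_n$ does not depend on $F$, and*

$$nEL_nR_n=o(n^{-1}),\qquad nR_n=-I^{-2}Z(\psi')Z(\psi)-I^{-1}Z(\gamma_*)Z(g_*)+o_{L_2}(1).\tag{5.1}$$

*There is a number $m=m(n,F)$, with $c\delta\le m\le C(\delta+n^{-2/5})$, such that*

$$nEL_nD_n\ge cm,\qquad nED_n^2\le C(\delta+n^{-2/5})m,\qquad E(L_n+R_n-D_n)D_n\ge0.\tag{5.2}$$

*If $F=F_0$, then $ED_n^2=o(n^{-3})$.*

PROOF. Let $x_\infty(v)=\Phi^{-1}((v-\varepsilon/2)/(1-\varepsilon))$ be the quantile function when the contamination is placed at $\pm\infty$. (Collins (1986) identified contamination at infinity as the worst case for the first order variance under asymmetric contamination.) Since $\alpha>\varepsilon/2$, the function $x_\infty$ is smooth on

$$\mathcal W_n=[\alpha-n^{-2/5},\,1-\alpha+n^{-2/5}].$$

Symmetry gives $|F^{-1}|\le|x_\infty|$. The inequality $dF\ge(1-\varepsilon)d\Phi$ shows that $F^{-1}$ is Lipschitz on $\mathcal W_n$, with

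$$0\le(F^{-1})'\le\frac1{(1-\varepsilon)\varphi(F^{-1})}\le x_\infty'.$$

Thus $j_F=x_\infty'-(F^{-1})'$ is bounded and nonnegative, and $\int_\alpha^{1-\alpha}j_F=2\delta$. The functions $x_\infty$ and $F_0^{-1}$ agree on $[\alpha,1-\alpha]$, and their first two derivatives agree at its endpoints. Hence $\int_{\mathcal W_n}j_{F_0}=O(n^{-6/5})$.

Let $N(v)$ be the fraction of $U_{(l+1)},\dots,U_{(n-l)}$ not exceeding $v$, and put $\xi(v)=EN(v)-N(v)$. Extend $F^{-1}$ by constants outside $\mathcal W_n$. The resulting trimmed mean equals $\bar X_\alpha$ on $\Omega_n$, and has mean zero by symmetry. Integration by parts shows that it is $\int_{\mathcal W_n}\xi\,(F^{-1})'$, which is $O(n^{-2/5})$ on $\Omega_n$. Define

$$L_n+R_n=\int_{\mathcal W_n}\xi\,x_\infty',\qquad D_n=\int_{\mathcal W_n}\xi\,j_F,\qquad m=n\int_{\mathcal W_n}E\xi(v)^2\,j_F(v)\,dv.$$

The variable $N(v)$ is a nondecreasing Lipschitz function of $G_n(v)$. So $nE\xi(v)^2\le C$. By the normal approximation to the binomial, $nE\xi(v)^2\ge c$ on $[\alpha,1-\alpha]$. This gives the bounds on $m$. The Cauchy–Schwarz inequality gives both assertions about $ED_n^2$.

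Each $\xi(v)$ is nondecreasing in every $U_i$, so $E\xi(v)\xi(v')\ge0$ by the association inequality for independent variables. This proves the third part of (5.2). For the first part, note that

$$E(L_n\mid G_n(v))=-\frac{f_0(F_0^{-1}(v))}{Iv(1-v)}\,(G_n(v)-v).$$

Monotonicity and the Lipschitz property give $\operatorname{Cov}(N(v),G_n(v))\ge c\operatorname{Var}N(v)$. Thus $EL_n\xi(v)\ge cE\xi(v)^2$, and we integrate against $j_F$.

Since $ED_n^2=o(n^{-3})$ at $F_0$, it remains to prove (5.1) for $F=F_0$ with $\bar X_\alpha-L_n$ in place of $R_n$. Equivariance and integration by parts give $E_0\bar X_\alpha\sum\psi(X_i)=1$. Hence $E_0L_n(\bar X_\alpha-L_n)=0$. On $\Omega_n$,

$$(n-2l)\bar X_\alpha=\sum\psi(X_i)+\Delta_+-\Delta_-,\qquad \Delta_+=\int_k^{X_{(n-l)}}(n-l-nF_n(x))\,dx,$$

where $\Delta_-$ is the same quantity for the reflected sample. Such integrals go back to Vervaat (1972).

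Let $Z_\pm=Z(1\{\pm x\ge k\})$. Uniformly over the range of integration,

$$nF_n(x)=nF_n(k)+nf_0(k)(x-k)+o_p(\sqrt n).$$

It follows that $\Delta_\pm=Z_\pm^2/(kp)+o_p(1)$. The bound $\Delta_+\le|n-l-nF_n(k)|\,|X_{(n-l)}-k|$ shows that all moments are bounded, so the error is $o_{L_2}(1)$. Therefore

$$n(\bar X_\alpha-L_n)=(Z_+^2-Z_-^2)/(Ikp)+o_{L_2}(1).$$

Finally, $Z_++Z_-=-Z(\psi')=k^2pZ(\gamma_*)$ and $k(Z_+-Z_-)=(k^2p/I)Z(\psi)-Z(g_*)$. Substitution gives (5.1). □

THEOREM 2. *For every $\varepsilon\in(0,1)$, with $\alpha$ as in (2.1),*

$$\overline{\mathcal R}_n(\bar X_\alpha)=\frac1I+\frac{p+V/k^2}{nI^2}+o(n^{-1})=\frac1I+\frac1{nk^2I}+o(n^{-1}).\tag{5.3}$$

*Also, uniformly in $F\in\mathcal F$,*

$$\mathcal R_n(\bar X_\alpha,F)\le1/I-c\,\delta(F)+o(1).\tag{5.4}$$

PROOF. By (5.1) and (2.6), $nE(L_n+R_n)^2$ has the expansion (5.3). So does the risk at $F_0$. The third part of (5.2) gives $E(L_n+R_n)D_n\ge0$ and

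$$E(L_n+R_n-D_n)^2\le E(L_n+R_n)^2-E(L_n+R_n)D_n.$$

This proves (5.3). Since $nE(L_n+R_n)D_n\ge c\delta-O(n^{-1/2})$, it also proves (5.4). □

**6. The upper bound.** We correct $\bar X_\alpha$ in one way near $F_0$ and in another way elsewhere, and then combine the two estimators.

Both corrections are analyzed through the following device. Let $\tilde X_i=X_i^0$ if $|X_i^0|<k$, and $\tilde X_i=\operatorname{sgn}(X_i^0)\max(|X_i|,k)$ otherwise. Since $j_F\ge0$,

$$|\tilde X_i-X_i|\le\delta,\qquad \psi(\tilde X_i)=\psi(X_i^0).\tag{6.1}$$

The law of $\tilde X_i$ is $F_0+\nu$, where $\nu$ is a symmetric signed measure on the tail with total mass zero.

*6.1. Near the least favorable distribution.* Fix $\eta>0$ and the functions of Lemma 4. Choose an odd $\psi_1\in\mathcal C$ and an even $\chi_1\in\mathcal C$, both constant on $[k,\infty)$, with

$$E_0\psi_1'=1,\qquad E_0\chi_1=0,\qquad E_0\,x\chi_1'=1.$$

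For a d.f. $G$, let $G_{t,s}(x)=G(t+sx)$ and $d(G)=\inf_{t,s}\|G_{t,s}-F_0\|_\infty$. Define $t=t(G)$ and $s=s(G)$ by

$$\int\psi_1\,dG_{t,s}=\int\chi_1\,dG_{t,s}=0,\qquad \|G_{t,s}-F_0\|_\infty<d_1.$$

At $G=F_0$ and $(t,s)=(0,1)$, the Jacobian of these equations is minus the identity. By the implicit function theorem and affine invariance, there are $0<d_0<d_1$ such that the solution exists and is unique whenever $d(G)<d_0$. For such $G$ put

$$\Psi(G)=\frac sI\sum_j\int\phi_j\,dG_{t,s}\int g_j\,dG_{t,s},$$

and put $\Psi(G)=0$ otherwise. The estimator $T^{(1)}=\bar X_\alpha+\Psi(F_n)$ is location and scale equivariant.

LEMMA 6. *There is $d_2>0$ such that, for large $n$ and all $F\in\mathcal F$ with $d(F)\le3d_2$, we have $|T^{(1)}|\le1$ on $\Omega_n$ and*

$$\mathcal R_n(T^{(1)},F)\le\frac1I+\frac{p+\kappa+\eta}{nI^2}.\tag{6.2}$$

PROOF. *Step 1: expansion.* Let $\mathbb H$ be the Sobolev space $H^6$ of vector valued functions on a small disc about $(t,s)=(0,1)$. Let $\Xi(x)\in\mathbb H$ have as components the functions $\psi_1,\chi_1,\phi_j,g_j$ evaluated at $(x-t)/s$. The map $\Xi$ is bounded, continuous and of bounded variation. Hence $\|\int\Xi\,d(G-G')\|_{\mathbb H}\le C\|G-G'\|_\infty$.

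Since $H^6$ embeds in $C^4$, the implicit function theorem gives $\Psi(G)=\Gamma(\int\Xi\,dG)$ for $G$ near $F_0$, where $\Gamma$ is of class $C^4$. For symmetric $F$ near $F_0$ we have $t(F)=0$ and $\Psi(F)=0$.

Put $\Xi_i=\Xi(X_i)-E\Xi(X_i)$, with average $\bar\Xi$. Let $j!\,\Gamma_j$ be the $j$th differential of $\Gamma$ at $\int\Xi\,dF$. On $\Omega_n$,

$$\Psi(F_n)=\Psi_n+O(\|\bar\Xi\|_{\mathbb H}^4),\qquad \Psi_n=\Gamma_1(\bar\Xi)+\Gamma_2(\bar\Xi,\bar\Xi)+\Gamma_3(\bar\Xi,\bar\Xi,\bar\Xi).\tag{6.3}$$

All moments of $\sqrt n\|\bar\Xi\|_{\mathbb H}$ are bounded. The remainder therefore changes the risk by $O(n^{-3/2})$.

At $F_0$ each integral in the definition of $\Psi$ vanishes. By parity and (3.5), so do its derivatives in $t$ and $s$. Hence at $F=F_0$,

$$\Gamma_1=0,\qquad n\Gamma_2(\bar\Xi,\bar\Xi)=I^{-1}\sum_jZ(\phi_j)Z(g_j).\tag{6.4}$$

*Step 2: reduction to $F\to F_0$.* If $F\in\mathcal F$ and $d(F)$ is small, then $t(F)=0$. The inequality $dF\ge(1-\varepsilon)d\Phi$ confines $s(F)$ to a compact subset of $(0,\infty)$. Thus (6.3) applies after rescaling, and gives $|T^{(1)}|\le1$ on $\Omega_n$.

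It suffices to prove that (6.2) eventually holds along every sequence with $n\to\infty$ and $d(F)\to0$. Passing to a subsequence, suppose that $F\to F_0(\cdot/s)$. Then $\delta\to k(1-s)$, so $s\le1$.

If $s<1$, the rescaled versions of (6.3) and (6.4) show that the correction is $o_{L_2}(n^{-1/2})$ on $\Omega_n$. By (5.4) the risk then has upper limit below $1/I$. We may therefore assume $F\to F_0$. In this case $m\to0$, $X_i\to X_i^0$, and $\nu(g)\to0$ for bounded continuous $g$.

*Step 3: the cross term.* Let $s=s(F)$, $\beta_j=E\phi_j(X_1/s)$ and $b_j=\nu(\phi_j)$. Since $E\chi_1(\tilde X_1)=0$, (6.1) gives $s=1+O(m)$. Hence

$$g(X_i/s)=g(\tilde X_i)+O(m)\quad\text{for each }g\in\mathcal C,\qquad \beta_j=b_j+O(m).\tag{6.5}$$

Differentiating $\Psi$ and using symmetry, we find

$$\Gamma_1(\Xi_i)=\frac sI\sum_j\beta_j\Big\{g_j(X_i/s)-\frac{Eg_j'(X_1/s)}{E\psi_1'(X_1/s)}\,\psi_1(X_i/s)\Big\}.\tag{6.6}$$

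The functions $\psi\psi_1$ and $\psi_1'$ are constant on the tail, so both have mean 1 under $F_0+\nu$. Also $E_0\mathcal Sg_j=0$. From (6.1), (6.5) and (6.6),

$$nEL_n\Gamma_1(\bar\Xi)=I^{-2}\sum_jb_j\,\nu(\mathcal Sg_j)+o(m).$$

The other two terms of $\Psi_n$ contribute $J(F)/n+O(n^{-2})$ to $nEL_n\Psi_n$, where

$$J(F)=I^{-1}E\,\psi(X_1^0)\{\Gamma_2(\Xi_1,\Xi_1)+3\Gamma_3(\Xi_1,\Xi_2,\Xi_2)\}.$$

Bounded convergence gives $J(F)\to J(F_0)$.

Under $F_0$, every bounded translation invariant statistic is uncorrelated with the location score, and so with $L_n$. Apply this to $\Psi(F_n)$ truncated at $\pm1$. By (6.3) and (6.4) we get $J(F_0)/n=O(n^{-3/2})$, that is, $J(F_0)=0$. Therefore

$$nEL_n\Psi_n=I^{-2}\sum_jb_j\,\nu(\mathcal Sg_j)+o(n^{-1}+m).\tag{6.7}$$

*Step 4: the square term.* Since $X_i\to X_i^0$, the difference between $\sqrt n\,\bar\Xi$ and its counterpart for the $X_i^0$ tends to zero in $L_4$. Thus (5.1) and (6.4)–(6.6) give

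$$nI(R_n+\Psi_n)=-I^{-1}Z(\psi')Z(\psi)+\Big\{\sum_jZ(\phi_j)Z(g_j)-Z(\gamma_*)Z(g_*)\Big\}+\sqrt n\sum_jb_jZ(g_j),$$

up to an error whose $L_2$ norm is $o(1+\sqrt n|b|)+O(\sqrt n\,m)$.

Even and odd functions are orthogonal, and $\psi$ is orthogonal to $g_*$ and to every $g_j$. Third moments of the $Z$'s tend to zero, and fourth moments tend to their Gaussian values. Hence

$$nI^2E(R_n+\Psi_n)^2=\frac{p+q}n+\Big\|\sum_jb_jg_j\Big\|^2+o(n^{-1}+|b|^2+m).\tag{6.8}$$

*Step 5: conclusion.* By (5.2), $nED_n^2=o(m)$ and $nEL_nD_n\ge cm$. Expand $nE(L_n+R_n+\Psi_n-D_n)^2$, and bound $E(R_n+\Psi_n)D_n$ by the Cauchy–Schwarz inequality. Then (5.1), (6.7), (6.8) and (3.7) yield

$$\mathcal R_n(T^{(1)},F)\le\frac1I+\frac{p+q}{nI^2}-c(|b|^2+m)+o(n^{-1}+|b|^2+m).$$

Since $q<\kappa+\eta$, (6.2) follows. □

*6.2. Away from the least favorable distribution.* Here it is enough to take one small step toward an adaptive estimator in the sense of Stone (1975).

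LEMMA 7. *For each $d_2>0$ there is a location and scale equivariant $T^{(2)}$ with bounded maximum risk such that, for large $n$ and all $F\in\mathcal F$, we have $|T^{(2)}|\le1$ on $\Omega_n$ and*

$$\mathcal R_n(T^{(2)},F)\le1/I-c\qquad\text{whenever }\|F-F_0\|_\infty\ge d_2.$$

PROOF. Choose odd functions $\bar g_j\in\mathcal C$ equal to $e^{-jy}$ for $x\ge k$. Then $\mathcal S\bar g_j=k(1+j)e^{-jy}$ on the tail.

Conditionally on the tail, $e^{-y}$ is uniform under $F_0$. Laws on $[0,1]$ form a compact set and are determined by their moments. So there are $N$ and $c_1>0$ such that $\sum_{j=1}^N\nu(\mathcal S\bar g_j)^2\ge c_1$ whenever $F_0+\nu$ is at Kolmogorov distance at least $d_2/2$ from $F_0$. By (6.1) this applies if $\|F-F_0\|_\infty\ge d_2$ and $\delta$ is small.

Put $\hat s=(X_{(n-l)}-X_{(l+1)})/(2k)$, let $\hat F$ be the empirical d.f. of the $(X_i-\bar X_\alpha)/\hat s$, and define

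$$\Theta_n=\hat s\sum_{j=1}^N\int\mathcal S\bar g_j\,d\hat F\int\bar g_j\,d\hat F,\qquad T^{(2)}=\bar X_\alpha-\lambda\Theta_n.$$

We take $\Theta_n=0$ if $\hat s=0$, and choose $\lambda\in(0,1)$ below. Each $\bar g_j$ is odd, Lipschitz and of bounded variation. Since $F$ is symmetric,

$$|\Theta_n|\le C(|\bar X_\alpha|+\hat s\|F_n-F\|_\infty).$$

Also $\hat s\le C$ on $\Omega_n$. Thus $|T^{(2)}|\le1$ there. Taking expectations over $\Omega_n$, all moments of $\sqrt n\,\bar X_\alpha$ and $\sqrt n\,\Theta_n$ are uniformly bounded.

Consider a sequence with $n\to\infty$ and $\delta\to0$. Then $\hat s\to1$ in probability, and $\bar X_\alpha=L_n+o_p(n^{-1/2})$ by Lemma 5. The total variation of $\bar g_j(\cdot/s)-\bar g_j$ tends to zero as $s\to1$. Taylor expansion therefore gives

$$\Theta_n=\sum_j\nu(\mathcal S\bar g_j)\Big\{\int\bar g_j\,dF_n-L_n\int\bar g_j'\,dF\Big\}+o_p(n^{-1/2}).$$

By (6.1) and uniform integrability,

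$$nE\bar X_\alpha\Theta_n=I^{-1}\sum_j\nu(\mathcal S\bar g_j)^2+o(1).$$

Hence there is $\delta_0>0$ such that $nE\bar X_\alpha\Theta_n\ge c$ for large $n$, whenever $\delta\le\delta_0$ and $\|F-F_0\|_\infty\ge d_2$. For these $F$ the risk is at most $1/I-2c\lambda+C\lambda^2+o(1)$. If instead $\delta>\delta_0$, (5.4) bounds it by $1/I-c\delta_0+C\lambda+o(1)$. A sufficiently small $\lambda$ serves in both cases. □

*6.3. Completion of the proof of Theorem 1.* With $d_2$ from Lemma 6, define

$$\omega_n(G)=\min\{1,\exp(n^{1/4}(d(G)-2d_2))\},\qquad T^*=(1-\omega_n(F_n))T^{(1)}+\omega_n(F_n)T^{(2)}.$$

This estimator is location and scale equivariant. Write $\omega=\omega_n(F)$. Since $d$ is 1-Lipschitz for $\|\cdot\|_\infty$, we have $\omega_n(F_n)=\omega(1+o(1))$ uniformly on $\Omega_n$.

If $d(F)>3d_2$, then $T^*=T^{(2)}$ on $\Omega_n$, and the risk is below $1/I$ for large $n$. If $d(F)\le3d_2$, both estimators lie in $[-1,1]$ on $\Omega_n$, and convexity gives

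$$\mathcal R_n(T^*,F)\le(1-\omega)\mathcal R_n(T^{(1)},F)+\omega\{\mathcal R_n(T^{(2)},F)+o(1)\}+o(n^{-1}).$$

For $d(F)<d_2$ the weight $\omega$ is exponentially small. For $d(F)\ge d_2$ the expression in braces is below $1/I$. In every case the risk is at most the right side of (6.2) plus $o(n^{-1})$, uniformly in $F$. Letting $\eta$ decrease to zero sufficiently slowly with $n$ gives one equivariant sequence which attains the lower bound of Section 4.

For known scale, fix $s=1$ in the definitions of $d$ and $\Psi$, and omit the equation involving $\chi_1$. The condition $\langle\phi_j,\Lambda\rangle=0$ was used only to remove the derivative in $s$, and is no longer needed. Take a single pair $\phi_0,g_0$, obtained by smoothing $\gamma_*,g_*$ inside $(-k,k)$ subject to $E_0\phi_0=\langle g_0,\psi\rangle=0$. Then $b_0=0$ for every $\nu$, so (3.7) is trivial, and $q$ can be made arbitrarily small. The same proof gives the upper bound for $\mathcal M_n^0$. □

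**7. Huber estimators with estimated scale.** Let $S_n\ge0$ be translation invariant and scale equivariant. Let $T_n$ be the midpoint of the solutions of

$$\sum\psi((X_i-t)/S_n)=0,$$

or the sample median if $S_n=0$.

THEOREM 3. *Suppose that $\sqrt n(S_n-1)=Z(\gamma)+o_p(1)$ under $F_0$, where $\gamma\in L_2(F_0)$ is even and has mean zero.*

*(a) If $\gamma$ is not a.e. constant on the tail, then $n(\overline{\mathcal R}_n(T_n)-1/I)\to\infty$.*

*(b) If $\gamma$ is a.e. constant on the tail, then*

$$\liminf nI^2(\overline{\mathcal R}_n(T_n)-1/I)\ge p+a\|\gamma\|^2\ge p+a/K>p+\kappa.$$

*The middle inequality is an equality only for $\gamma=\chi/K$. In neither case does $T_n$ attain the expansion of $\mathcal M_n$.*

PROOF. Under $F_0$, monotonicity of $\psi$ gives $T_n=O_p(n^{-1/2})$. The functions $s\psi((x-t)/s)$ are uniformly Lipschitz in $(t,s)$, and differentiable at $(0,1)$ for almost every $x$. For such a family the empirical process can be linearized at any $\sqrt n$-consistent estimate with error $o_p(n^{-1/2})$ (van der Vaart (1998), Lemma 19.31). At $(t,s)=(T_n,S_n)$ it therefore equals

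$$Z(\psi)-tZ(\psi')+(s-1)Z(\psi-x\psi')+o_p(n^{-1/2}).$$

The mean of $s\psi((X-t)/s)$ is $-t\{I+k^2p(s-1)\}+o(t^2+(s-1)^2)$. Solving the estimating equation gives

$$n(T_n-L_n)=-I^{-2}Z(\psi')Z(\psi)-I^{-1}Z(\gamma)Z(g_*)+o_p(1).\tag{7.1}$$

Now sample from $f_u$, with $u\in\mathcal U$, and project $T_n$ as in Section 4. The projected estimator $T$ is $\bar X$ plus a bounded invariant statistic, so $E_uT\sum\psi_u(X_i)=1$. With $L_{n,u}=\sum\psi_u(X_i)/(nI_u)$, this gives

$$nE_uT^2=1/I_u+nE_u(T-L_{n,u})^2.$$

By contiguity (7.1) remains valid for $T$, and $n(L_n-L_{n,u})=I^{-1}Z(u')+o_p(1)$. By Le Cam's third lemma, $Z(\gamma)$ acquires the limiting mean $\langle\gamma,u\rangle$, while the other $Z$'s remain centered. Fatou's lemma gives

$$\liminf n^2I^2E_u(T-L_{n,u})^2\ge p+a\{\|\gamma\|^2+\langle\gamma,u\rangle^2\}+\|u'\|^2.$$

By (4.1) the last term is cancelled by the change in $1/I_u$. Hence

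$$\liminf nI^2(\overline{\mathcal R}_n(T_n)-1/I)\ge p+a\|\gamma\|^2+a\langle\gamma,u\rangle^2.$$

In case (a) the right side is unbounded over $\mathcal U$. In case (b), scale equivariance and the third lemma give $\langle\gamma,\Lambda\rangle=1$, while $\langle\gamma,w\rangle=0$. Thus $\langle\gamma,\chi\rangle=1$, and the Cauchy–Schwarz inequality and (2.5) finish the proof. □

REMARKS. (i) Boos's criterion now has a meaning in terms of risk. Evaluated at $F_0$, his formula (4.40) for the Huber estimator is $p/I^2$, the coefficient of $1/n$ in $\mathcal M_n^0$. His formula (4.39) for the trimmed mean is $1/(k^2I)$, the coefficient in (5.3).

(ii) By (7.1), his criterion at $F_0$ for a studentized Huber estimator is $(p+a\|\gamma\|^2)/I^2$. Among the scales in case (b), it is minimized by the influence curve $\chi/K$, which belongs to the equation

$$\sum\psi^2((X_i-t)/s)=\sum\psi'((X_i-t)/s).$$

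This is Huber's Proposal 2 with the constant on the right replaced by the number of unclipped observations. Since $\gamma_*$ is constant on the tail and differs from $\chi/K$, (2.6) gives $a/K<V/k^2$. So this scale beats the trimmed mean by Boos's criterion at $F_0$, for every $\varepsilon$. We have not shown that its maximum risk equals the bound in Theorem 3.

(iii) The estimator of Section 6 establishes attainability. It involves a diagonal choice of kernels, and we make no claim about its behavior in small samples.

These comparisons can be expressed in observations, following Hodges and Lehmann (1970). A maximum risk of $1/I+(p+x)/(nI^2)+o(n^{-1})$ corresponds to a deficiency of $x/I$ observations relative to the minimax estimator that knows the scale. The normal density decreases in $|x|$, so $V/(k^2I)<1/3$. Thus for every $\varepsilon\in(0,1)$,

$$0<\frac\kappa I<\frac a{KI}<\frac V{k^2I}<\frac13.$$

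Table 1 shows the three deficiencies. The lower limit for $\kappa$ is from (2.5). For the upper limit, expansion of $\rho$ at 0 gives

$$a\operatorname{Re}\rho(i\omega)\le a\int_{\lambda>0}\lambda^{-1}d\mu_*=x_0:=\frac{ap}{k^2(K+p)^2}.$$

Since $\log(1+x)\ge x(1-x_0/2)$ on $[0,x_0]$, it follows that

$$\kappa\le\frac a{K+p}+\frac{x_0}2\Big(\frac aK-\frac a{K+p}\Big).$$

TABLE 1. Deficiencies, in observations, relative to the minimax estimator with known scale

| $k$ | $\varepsilon$ | $\alpha$ | Minimax, scale unknown | Studentized Huber (lower bound) | $\alpha$-trimmed mean |
|---|---|---|---|---|---|
| 0.5 | 0.442 | 0.393 | 0.072–0.079 | 0.321 | 0.322 |
| 1.0 | 0.143 | 0.207 | 0.176–0.179 | 0.273 | 0.291 |
| 1.5 | 0.038 | 0.083 | 0.169–0.170 | 0.191 | 0.245 |
| 2.0 | 0.008 | 0.027 | 0.101–0.102 | 0.104 | 0.193 |

At the heaviest contamination shown, the classical estimators pay more than four times the necessary price for the unknown scale. In absolute terms all the prices are small. For every $\varepsilon$, no estimator improves asymptotically on the maximum risk of the $\alpha$-trimmed mean by as much as one third of an observation, even if it is told the scale.
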